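# Two infinite families of strong orthogonal arrays of strength three with s + 2 factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a prime power $s$, a strong orthogonal array of strength three with $s^3$ levels and $s^3$ runs has at most $s+1$ factors. He and Tang [*Ann. Statist.* **42** (2014) 1347–1360] found by computer an $\mathrm{SOA}(54,5,27,3)$, which has $s+2$ factors for $s=3$. We ask whether these parameters are sporadic, and show that they fit two infinite families. An $\mathrm{SOA}(2s^3,s+2,s^3,3)$ is constructed whenever $s=2^r$ with $r$ odd, and its run size is the smallest possible. An $\mathrm{SOA}((s-1)s^3,s+2,s^3,3)$ is constructed whenever $s$ is a prime power that is coprime to 6 and is not a power of 25. It follows that fewer than $s^4$ runs suffice for $s+2$ factors for every prime power $s\ge3$, except possibly $s=9$ and $s=25$.

## 1. Introduction

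A computer experiment evaluates an expensive code at a limited number of inputs. Usually only a few of the input variables matter, and so a design should fill the low dimensional projections of the input space. Latin hypercubes do so in one dimension [McKay, Beckman and Conover (1979)], and designs based on orthogonal arrays do so in several [Owen (1992), Tang (1993)]. The strong orthogonal arrays of He and Tang (2013) stratify more finely. At strength three they are balanced on $s\times s\times s$ grids in three dimensions, and on $s^2\times s$ and $s\times s^2$ grids in two.

He and Tang (2014) proved that such an array exists exactly when a semi-embeddable orthogonal array of strength three does. For a prime power $s$, they deduced that $s^3$ runs accommodate $s+1$ factors and no more, and that $s^4$ runs accommodate $s^2+1$. These two facts also follow from the linear theory of Bierbrauer, Edel and Schmid (2002). Between the two run sizes, He and Tang settled one case. They examined the four nonisomorphic $\mathrm{OA}(54,5,3,3)$'s and found by computer that two are semi-embeddable.

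This example raises a question that does not appear to have been studied. Is it an accident of $s=3$, or can one generally pass $s+1$ factors without going up to $s^4$ runs? The obvious attempt fails. For $s$ a power of two, Bush (1952) gives an $\mathrm{OA}(s^3,s+2,s,3)$, and one may take two copies of it. But Theorem 3 of He and Tang (2014), on repeated runs, shows that the result is not semi-embeddable when $s\ge4$.

The closest earlier results concern ordinary orthogonal arrays. For $s=p^r$, the arrays of Bierbrauer (1996) yield $s+2$ factors, and indeed more, in $p^2s^3$ runs. This improves on $s^4$ only when $r\geq3$. The method of Colbourn, Kreher, McSorley and Stinson (2002) gives an $\mathrm{OA}((s-2)s^3,s+2,s,3)$ when $s-1$ is an odd prime power, which requires $s$ to be even. Later work on strong orthogonal arrays, such as Shi and Tang (2020), has sought additional stratifications.

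The present article shows that both readings of the number 54, as $2s^3$ and as $(s-1)s^3$, extend to infinite families. For $s=2^r$ with $r$ odd, we obtain $s+2$ factors in $2s^3$ runs. This is optimal, and for $r\ge3$ it halves the run size available from Bierbrauer's arrays. For prime powers $s$ coprime to 6, other than powers of 25, we obtain $s+2$ factors in $(s-1)s^3$ runs. For primes $s\ge5$, we know of no earlier family, even of ordinary orthogonal arrays of strength three, with more than $s+1$ factors and fewer than $s^4$ runs.

Section 2 gives the background and the common form of the two constructions. Sections 3 and 4 present the even and the odd family, and Section 5 discusses what remains open. The main proofs are in the Appendix.

## 2. Notation and background

An $\mathrm{OA}(n,m,s,t)$ is an $n\times m$ matrix on $s$ levels in which any $t$ columns contain every level combination equally often. Its index is $n/s^t$.

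An $\mathrm{SOA}(n,m,s^3,3)$ is an $n\times m$ matrix with entries in $\{0,\ldots,s^3-1\}$ that has the following property. Write each entry with three digits in base $s$. Then each of the following is an $\mathrm{OA}(n,3,s,3)$: the three digits of any column; the two leading digits of any column together with the leading digit of another; and the leading digits of any three columns.

The next definitions are due to He and Tang (2014). An orthogonal array is *embeddable* if a column can be added to it without lowering its strength. A *child* of an $\mathrm{OA}(n,m,s,3)$ is the array of strength two obtained by keeping the runs with a given level in one column and then deleting that column. The array is *semi-embeddable* if all its children are embeddable. It will be convenient to name the columns that effect these embeddings.

**Definition 1.** Let $(U_1,\ldots,U_m)$ be an $\mathrm{OA}(n,m,s,3)$. A column $U_i'$ is a *companion* of $U_i$ if $(U_i,U_i',U_j)$ is an $\mathrm{OA}(n,3,s,3)$ for every $j\ne i$.

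The following is contained in Theorem 1 of He and Tang (2014) and its proof.

**Lemma 1.** *An $\mathrm{OA}(n,m,s,3)$ is semi-embeddable if and only if each of its columns $U_i$ has a companion $U_i'$. In that case, with the levels labeled $0,\ldots,s-1$ and $U_{m+1}=U_1$, the columns $s^2U_i+sU_i'+U_{i+1}$ form an $\mathrm{SOA}(n,m,s^3,3)$.*

Throughout, $s=p^r$ is a prime power, $F=\mathrm{GF}(s)$ and $F^*=F\setminus\{0\}$. Let $\lambda(s)$ be the smallest $\lambda$ for which an $\mathrm{SOA}(\lambda s^3,s+2,s^3,3)$ exists. The general results quoted in Section 1 give
$$2\le\lambda(s)\le\min(s,p^2).\tag{1}$$
To see the bound $p^2$ for $s\geq3$, take an additive map $\phi$ from $\mathrm{GF}(ps)$ onto $F$. The columns $\phi(ax^2+bx)+c$, for $x\in\mathrm{GF}(ps)$, with runs indexed by $a,b\in\mathrm{GF}(ps)$ and $c\in F$, form an $\mathrm{OA}(p^2s^3,ps,s,3)$ [Bierbrauer (1996)]. One column of this array is a companion of all the others.

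In addition, $\lambda(3)=2$ by He and Tang (2014). We also have $\lambda(4)=2$, because there is an additive quaternary code of length 7, size $2^7$ and distance 4 [see Blokhuis and Brouwer (2004)], and its dual is an $\mathrm{OA}(128,7,4,3)$.

Call a function from a finite set to $F$ *uniform* if it takes every value equally often. Both of our arrays have runs indexed by $(\omega,b,c)\in\Omega\times F\times F$, for a finite set $\Omega$, and have the $s+2$ columns
$$X_u=g_u(\omega)+ub+c\quad(u\in F),\qquad Y=b,\qquad Z=Z(\omega).\tag{2}$$
For distinct $u,v,w\in F$, write
$$g[u,v]=\frac{g_u-g_v}{u-v},\qquad g[u,v,w]=\frac{g[u,v]-g[v,w]}{u-w}.$$

**Lemma 2.** *Suppose that $Z$, all $g[u,v]$ and all $g[u,v,w]$ are uniform on $\Omega$. Then:*

(i) *The array (2) has strength three.*

(ii) *The column $b+h(\omega)$ is a companion of $X_u$ if $h$ is uniform and $g[u,v]-h$ is uniform for every $v\neq u$.*

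(iii) *The column $c+h(\omega)$ is a companion of $Y$ if $g_u-h$ is uniform for every $u$.*

## 3. Construction of $\mathrm{SOA}(2s^3,s+2,s^3,3)$

Let $s=2^r$ with $r$ odd. Take $\Omega=\{0,1\}\times F$, write $\omega=(e,a)$, and define
$$X_u=eu^3+au^2+(a^2+b)u+c,\qquad Y=b,\qquad Z=a^2+a+e.\tag{3}$$

**Theorem 1.** *Let $s=2^r$ with $r$ odd. Then (3) is a semi-embeddable $\mathrm{OA}(2s^3,s+2,s,3)$, with companions*
$$X_u'=a^2+b,\qquad Y'=c+a^3,\qquad Z'=c+(a^2+b)^2.$$
*Hence an $\mathrm{SOA}(2s^3,s+2,s^3,3)$ exists, and $\lambda(s)=2$.*

Examples are an $\mathrm{SOA}(1024,10,512,3)$ and an $\mathrm{SOA}(65536,34,32768,3)$.

The assumption that $r$ is odd is used in two ways. Cubing is a bijection of $F$, and the trace $\mathrm{tr}:F\to\mathrm{GF}(2)$ satisfies $\mathrm{tr}(1)=1$. The latter gives
$$\mathrm{tr}\Bigl(\frac{u^2+uv+v^2}{(u+v)^2}\Bigr)=1\qquad(u\ne v),\tag{4}$$
since the argument equals $1+x+x^2$ with $x=u/(u+v)$. Identity (4) is familiar in finite geometry, where it underlies the Fisher–Thas–Walker flock of the quadratic cone [Fisher and Thas (1979)].

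He and Tang (2013) construct strong orthogonal arrays from embeddable orthogonal arrays. The next result shows that, for $s\geq32$, the array (3) is beyond the reach of that method.

**Theorem 2.** *If $s=2^r$ with $r\ge5$ odd, then the array (3) is not embeddable.*

## 4. Construction of $\mathrm{SOA}((s-1)s^3,s+2,s^3,3)$

Now let $s$ be coprime to 6, let $\chi$ be the quadratic character of $F$ with $\chi(0)=0$, and let $\nu$ be a nonsquare. Take $\Omega=F^*\times F$, write $\omega=(k,a)$, and define
$$X_u=k(u+a)^3+\frac{\nu(u+a)}{k}+ub+c,\qquad Y=b,\qquad Z=a.\tag{5}$$

Addelman and Kempthorne (1961) obtained strength two by joining two blocks of runs, in which quadratic functions have leading coefficients of opposite character. We use the same cancellation among $s-1$ blocks, one for each $k$. The difference is that the pairing of the blocks depends on the columns under consideration. The following lemma, a counting form of the classical vanishing of the sums of Salié (1932), makes this precise.

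**Lemma 3.** *The function $(k,x)\mapsto3kx^2+\beta k+\gamma/k$ is uniform on $F^*\times F$ if $\beta\gamma$ is a nonsquare, or if $\beta=\gamma=0$.*

**Theorem 3.** *Let $s$ be a prime power coprime to 6. For any nonsquare $\nu$, the array (5) is an $\mathrm{OA}((s-1)s^3,s+2,s,3)$. Its columns $X_u$ and $Z$ have the companions*
$$X_u'=b+3k(u+a)^2+k+\frac\nu k,\qquad Z'=c+(1-a)b+k+\frac\nu k-\frac{(b+3k)^2}{12k}.$$

It remains to find a companion of $Y$. When $s\equiv2\pmod3$ we take
$$Y'=c+\nu a/k.\tag{6}$$
When $s\equiv1\pmod3$, we need two cubics whose character sums cancel.

**Lemma 4.** *Let $s\equiv1\pmod3$ be a power of a prime $p\ge7$. There exist a nonsquare $\nu$ and elements $\gamma_0,\gamma_1\in F$ such that each $P_i(x)=x^3+\nu x+\gamma_i$ has exactly one root in $F$, and*
$$\sum_{x\in F}\chi(P_0(x))+\sum_{x\in F}\chi(P_1(x))=0.$$

Use this $\nu$ in (5). Choose a set $K\subset F^*$ containing exactly one element of each pair $\{k,-k\}$, and put
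$$Y'=c-\gamma_0/k^2\quad(k\in K),\qquad Y'=c-\gamma_1/k^2\quad(k\notin K).\tag{7}$$

**Theorem 4.** *Let $s$ be a prime power that is coprime to 6 and is not a power of 25. With the above choices, $Y'$ is a companion of $Y$. Hence (5) is semi-embeddable, and an $\mathrm{SOA}((s-1)s^3,s+2,s^3,3)$ exists.*

For $s=5$, taking $\nu=2$ and using (6) gives an $\mathrm{SOA}(500,7,125,3)$. For $s=7$, taking $(\nu,\gamma_0,\gamma_1)=(3,1,-1)$ and using (7) gives an $\mathrm{SOA}(2058,9,343,3)$. Together with the 54-run arrays of He and Tang, Theorem 4 shows that an $\mathrm{SOA}((s-1)s^3,s+2,s^3,3)$ exists for every odd prime $s$.

**Corollary 1.** *We have $\lambda(s)\le s-1$ for every prime power $s\ge3$, except possibly $s=9$ and $s=25$.*

Indeed, (1) covers $s=p^r$ with $r\ge3$, and $s=3,4$ were dealt with in Section 2. Theorem 4 covers $s=p$ for $p\ge5$ and $s=p^2$ for $p\ge7$.

## 5. Discussion and future work

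The two families differ in what they settle. Theorem 1 determines the minimum run size. Theorem 4 saves only $s^3$ runs over the array with $s^4$ runs, which has many more factors. Its interest is that, for prime $s\geq5$, the limit of $s+1$ factors can be passed below $s^4$ runs at all. We do not claim that the index $s-1$ is optimal, and we do not know whether $\lambda(s)$ is bounded over the primes.

Some more specific cases are also left open. For $s=2^r$ with $r\ge4$ even, we know only that $2\le\lambda(s)\le4$, since (4) fails there. For powers of 25, Theorem 3 supplies the orthogonal array and all companions but one, and we have not decided whether $Y$ has a companion. Finally, we do not know whether $2s^3$ runs can accommodate more than $s+2$ factors for infinitely many $s$.

## Appendix

**Proof of Lemma 2.** Call a pair of columns $(U,V)$ *free* if, for each $\omega$, the map $(b,c)\mapsto(U,V)$ is a bijection of $F^2$. Then $(\omega,U,V)$ runs once through $\Omega\times F^2$. So if $W$ is a linear combination of $U$ and $V$ plus a uniform function of $\omega$, the triple $(U,V,W)$ has strength three. In particular, $W=Z$ can be added to any free pair.

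For (i), the pairs $(X_u,X_v)$ and $(X_u,Y)$ are free, which deals with the triples containing $Z$. With $L=(X_u-X_v)/(u-v)$, the other triples are covered by
$$Y=L-g[u,v],\qquad X_w=X_u+(w-u)L+(w-u)(w-v)\,g[u,v,w].$$
For (ii), the pair $(X_u,b+h)$ is free, and
$$Y=(b+h)-h,\qquad X_v=X_u+(v-u)(b+h)+(v-u)(g[u,v]-h).$$
For (iii), the pair $(Y,c+h)$ is free, and $X_u=uY+(c+h)+(g_u-h)$. ∎

**Proof of Theorem 1.** We first note that
$$(e,a)\mapsto a^2+\beta a+\gamma e\ \text{ is uniform if }\beta=0,\text{ or if }\beta\ne0\text{ and }\mathrm{tr}(\gamma/\beta^2)=1.\tag{A.1}$$
For $\beta=0$ this holds because squaring is a bijection. For $\beta\ne0$, the map $a\mapsto a^2+\beta a$ is two-to-one onto $\{z:\mathrm{tr}(z/\beta^2)=0\}$, and adding $\gamma$ carries this set onto its complement.

Since $\mathrm{tr}(1)=1$, the function $Z$ is uniform. With $g_u=eu^3+au^2+a^2u$, we have
$$g[u,v]=a^2+(u+v)a+(u^2+uv+v^2)e,\qquad g[u,v,w]=a+(u+v+w)e.$$
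The first is uniform by (4) and (A.1), and the second is a bijection in $a$ for each $e$. By Lemma 2(i), the array has strength three.

For each $e$, both $a^2$ and $g[u,v]-a^2$ are bijections in $a$. By Lemma 2(ii), $X_u'$ is a companion of $X_u$. Next,
$$g_u-a^3=(a+u)^3+(e+1)u^3$$
is a bijection in $a$, because $\gcd(3,s-1)=1$. By Lemma 2(iii), $Y'$ is a companion of $Y$.

Finally, consider $Z'$. The pair $(Y,Z')$ is free, so $(Z,Z',Y)$ has strength three. To treat $(Z,Z',X_u)$, fix the level of $Z$. This fixes $e=\mathrm{tr}(Z)$ and restricts $a$ to two values $a_0+f$, where $f\in\{0,1\}$. Put $N=a^2+b$. On these runs $(f,N,Z')$ takes each value in $\{0,1\}\times F^2$ once, and
$$X_u-Z'=(eu^3+a_0u^2)+(N^2+uN+u^2f).$$
The first term is constant, and the second is a uniform function of $(f,N)$ by (A.1). Thus $(Z',X_u)$ takes all values equally often at each level of $Z$, as required. Lemma 1 and (1) complete the proof. ∎

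**Proof of Theorem 2.** Suppose that a column $E$ can be added, and let $I$ be the indicator of $\{E=0\}$ minus $1/s$. Then $I$ is orthogonal to every real function of any two columns of (3). Index the runs by $(e,a,N,c)$, where $N=a^2+b$. Put $\psi(x)=(-1)^{\mathrm{tr}(x)}$, and for $\xi=(\xi_0,\xi_1,\xi_2)\in F^3$ define
$$J_e(\xi)=\sum_{a,N,c}I(e,a,N,c)\,\psi(\xi_0c+\xi_1N+\xi_2a).$$
We show that $J_0(\xi)=J_1(\xi)=0$ whenever $\xi_0\ne0$. Let $z=\xi_1/\xi_0$ and $D=\xi_2+\xi_0z^2$.

If $D=0$, then $\xi_0c+\xi_1N+\xi_2a=\xi_0(X_z+ez^3)$. As $e=\mathrm{tr}(Z)$, each $J_e(\xi)$ is the inner product of $I$ with a function of $(X_z,Z)$, and so it vanishes.

If $D\ne0$, put $\rho=D/\xi_0$. For each of the $s-2$ elements $w\ne0$ with $w^2\ne\rho$, let
$$w'=\rho/w,\qquad \alpha=\frac{\xi_0w'}{w+w'},\qquad\beta=\frac{\xi_0w}{w+w'}.$$
For $j=0,1,2,3$, the quantity $\alpha w^j+\beta w'^j$ equals $\xi_0$, $0$, $D$ and $D(w+w')$, respectively. Therefore
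$$\alpha X_{z+w}+\beta X_{z+w'}=\xi_0c+\xi_1N+\xi_2a+e\{\xi_0z^3+Dz+D(w+w')\},$$
and orthogonality gives
$$J_0(\xi)+\psi(\xi_0z^3+Dz)\,\psi(Dw+D\rho/w)\,J_1(\xi)=0.\tag{A.2}$$
The bound for Kloosterman sums [Lidl and Niederreiter (1997), Theorem 5.45] states that $|\sum_{w\ne0}\psi(Dw+D\rho/w)|\le2\sqrt s$. This is less than $s-3$ for $s\ge32$. Hence $\psi(Dw+D\rho/w)$ takes both signs on our $s-2$ elements, and (A.2) forces $J_0(\xi)=J_1(\xi)=0$.

By Fourier inversion, $I$ does not depend on $c$. Neither do $Y$ and $Z$. The number of runs with $E=Y=Z=0$ is therefore a multiple of $s$. But strength three requires this number to be 2, a contradiction. ∎

**Proof of Lemma 3.** The value $z$ is taken
$$(s-1)+\sum_{k\ne0}\chi(3k)\,\chi(z-\beta k-\gamma/k)$$
times. If $\beta=\gamma=0$, the sum is clearly zero. If $\beta\gamma$ is a nonsquare, the involution $k\mapsto\gamma/(\beta k)$ preserves $\beta k+\gamma/k$ and changes the sign of $\chi(3k)$, so the sum is again zero. ∎

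**Proof of Theorem 3.** Here $g_u=k(u+a)^3+\nu(u+a)/k$, and so
$$g[u,v]=3k\Bigl(a+\frac{u+v}2\Bigr)^2+\frac{(u-v)^2}4k+\frac\nu k,\qquad g[u,v,w]=k(3a+u+v+w).$$
The first is uniform by Lemma 3. The second is a bijection in $a$ for each $k$, as is $Z$. By Lemma 2(i), the array has strength three.

The function $h=3k(u+a)^2+k+\nu/k$ is uniform by Lemma 3. For $v\ne u$,
$$g[u,v]-h=k\{3(v-u)(u+a)+(v-u)^2-1\}$$
is a bijection in $a$ for each $k$. By Lemma 2(ii), $X_u'$ is a companion of $X_u$.

The pair $(Y,Z')$ is free, so $(Z,Z',Y)$ has strength three. To treat $(Z,Z',X_u)$, fix $Z=a$ and put $\tau=u+a-1$. Expanding $X_u$ in powers of $\tau$ and completing the square gives
$$X_u-Z'=3kx^2+\tau^3k+\frac{\nu\tau}k,\qquad\text{where } x=\tau+\frac{b+3k}{6k}.$$
On the runs with $Z=a$, the triple $(k,x,Z')$ takes each value in $F^*\times F^2$ once. Either $\tau=0$, or $\tau^3\cdot\nu\tau$ is a nonsquare. By Lemma 3, $X_u-Z'$ is a uniform function of $(k,x)$ in both cases. Hence $(Z',X_u)$ takes all values equally often at each level of $Z$. ∎

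**Proof of Lemma 4.** For a monic cubic $P$, let $T(P)=\sum_x\chi(P(x))$. Let $\ell(P)$ be the coefficient of $x$ after the quadratic term has been removed by a translation of $x$. It suffices to find monic cubics $P$ and $Q$, each with exactly one root in $F$, and an element $d$ such that
$$T(P)=T(Q),\qquad\ell(Q)=d^2\ell(P),\qquad\chi(\ell(P))=\chi(d)=-1.\tag{A.3}$$
Indeed, after the translations we may take $\nu=\ell(P)$, $P_0=P$ and $P_1(x)=d^{-3}Q(dx)$, for which $T(P_1)=-T(Q)$.

*Case 1: $p\equiv3\pmod4$.* Take any nonsquare $\nu$. Since $\sum_y\chi(-3y^2-4\nu)=\pm1$ and $s\geq7$, some $y$ makes $-3y^2-4\nu$ a nonsquare. Then
$$P(x)=(x-y)(x^2+yx+y^2+\nu)$$
has exactly one root, and $\ell(P)=\nu$. Obtain $Q$ by raising the coefficients of $P$ to the $p$th power. As $Q(x^p)=P(x)^p$, the cubic $Q$ has exactly one root and $T(Q)=T(P)$. Also $\ell(Q)=d^2\nu$ with $d=\nu^{(p-1)/2}$, which is a nonsquare because $(p-1)/2$ is odd.

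*Case 2: $p\equiv1\pmod4$.* Now $s\equiv1\pmod{12}$, so $-1$ and $3$ are squares. For $s=13$, take $(\nu,\gamma_0,\gamma_1)=(2,0,3)$. The only roots of $P_0$ and $P_1$ are $0$ and $-1$, respectively, and their character sums are $-4$ and $4$.

For $s>13$, we shall find $d\in F$ with
$$\chi(d)=\chi(5(d^2+4))=-1,\qquad\chi(5(d^2-1))=\chi(5(d^2-16))=1.\tag{A.4}$$
Given such a $d$, put
$$B=\frac{d^2-1}{3(d^2+4)},\qquad P(x)=x(x^2+x+B),\qquad Q(x)=x\{(x-1)^2-4B\}.$$
These cubics define the standard pair of 2-isogenous elliptic curves [Silverman (2009), Example III.4.5]. By (A.4), both $B$ and $1-4B=(16-d^2)/\{3(d^2+4)\}$ are nonsquares. So each cubic has $0$ as its only root. Counting the solutions of $x+1+B/x=y$ gives
$$T(P)=\sum_{x\ne0}\chi(x+1+B/x)=\sum_y\chi(y)\{1+\chi((y-1)^2-4B)\}=T(Q).$$
Moreover, $\ell(P)=B-1/3=-5/\{3(d^2+4)\}$ is a nonsquare, and $\ell(Q)=-4B-1/3=d^2\ell(P)$. Thus (A.3) holds.

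It remains to solve (A.4). If $M$ is the number of solutions, then
$$16M=\sum_d\{1-\chi(d)\}\{1-\chi(5(d^2+4))\}\{1+\chi(5(d^2-1))\}\{1+\chi(5(d^2-16))\}.$$
To justify this, we check that the zeros of the four polynomials contribute nothing. At $d=0$ the summand contains the factor $\{1-\chi(5)\}\{1+\chi(5)\}=0$. The other zeros are $\pm1$, $\pm4$ and $\pm2i=(1\pm i)^2$, where $i^2=-1$, and all of these are nonzero squares.

The seven zeros are distinct because $p\ge7$. By the Hasse–Weil bound [Weil (1948)], a squarefree polynomial $f$ of degree $j\geq1$ satisfies
$$\Bigl|\sum_d\chi(f(d))\Bigr|\le\begin{cases}(j-1)\sqrt s,&j\text{ odd},\\(j-2)\sqrt s+1,&j\text{ even}.\end{cases}$$
Expanding the product gives $s$ together with fifteen such sums. There is one of each degree 1, 6 and 7, and there are three of each degree 2, 3, 4 and 5. Hence
$$16M\ge s-34\sqrt s-7,$$
which is positive for $s\ge1200$.

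Table 1 gives a solution for every $s$ in Case 2 with $13<s<1200$.

**Table 1.** *Solutions of (A.4)*

| $d$ | $s$ |
|---|---|
| 2 | 61, 109, 181, 229, 349, 421, 541, 661, 709, 829, 1021, 1069 |
| 6 | 37, 277, 373, 613, 757, 877, 1093, 1117 |
| 13 | 73 |
| 14 | 313, 433, 937, 1153 |
| 19 | 601, 1129 |
| 20 | 853, 997 |
| 23 | 337 |
| 31 | 673, 1009 |
| 39 | 733 |
| 3/2 | 157, 397 |
| 7/2 | 97, 241, 409, 577, 769 |
| 11/2 | 193 |
| 10/3 | 457, 1033 |
| a root of $x^2-x+5$ | $13^2$ |
| a root of $x^2-7x+3$ | $17^2$ |
| a root of $x^2-14x+3$ | $29^2$ |

The prime entries are checked by quadratic reciprocity. For example, when $d=2$, condition (A.4) says that $\chi(2)=-1$ and $\chi(5)=1$. For $s=p^2$, the character $\chi$ is the Legendre symbol of the norm to $\mathrm{GF}(p)$. The norms of $(d,\,d^2+4,\,d^2-1,\,d^2-16)$ are $(5,5,9,9)$ for $p=13$, $(3,10,1,2)$ for $p=17$, and $(3,2,23,9)$ for $p=29$. ∎

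**Proof of Theorem 4.** Write $Y'=c+h(k,a)$. By Theorem 3 and Lemmas 1 and 2(iii), it suffices to show that $g_u-h$ is uniform for every $u$.

If $s\equiv2\pmod3$, then (6) gives $g_u-h=k(u+a)^3+\nu u/k$. This is a bijection in $a$ for each $k$.

If $s\equiv1\pmod3$, then $p\ge7$, because the powers of 5 in this class are the powers of 25. So Lemma 4 applies. Put $x=k(u+a)$, so that $(k,x)$ runs once through $F^*\times F$. By (7),
$$g_u-h=\frac{P_0(x)}{k^2}\quad(k\in K),\qquad g_u-h=\frac{P_1(x)}{k^2}\quad(k\notin K).$$
Each $P_i$ has exactly one root, so the value zero is taken $s-1$ times. On each of $K$ and its complement, $k^2$ runs once through the nonzero squares. A value $z\ne0$ is therefore taken
$$\sum_{i=0}^1\#\{x:\chi(P_i(x))=\chi(z)\}=\sum_{i=0}^1\frac{s-1+\chi(z)T(P_i)}2=s-1$$
times. Thus $g_u-h$ is uniform. ∎
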